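\documentclass[preprint,11pt,authoryear]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathbb{N}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\fat}{\mathrm{fat}}
\newcommand{\msel}{m^{\mathrm{sel}}}
\newcommand{\mdist}{m^{\mathrm{dist}}}
\newcommand{\mopt}{m^{\mathrm{opt}}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\Imag}{Im}
\DeclareMathOperator{\Real}{Re}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\begin{frontmatter}

\title{A Sharp Converse to Uniform Convergence: Estimating the Best Risk Is Almost as Hard as Estimating All Risks}
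\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Uniform convergence suffices to estimate the best risk in a class of real-valued functions, to estimate the distance that the class induces between distributions, and to tell which of two models is closer to the data.
We prove a converse for every bounded class and every accuracy: if any procedure solves one of these problems with $n$ observations, then uniform convergence holds, with the same accuracy up to a universal constant, after order $n\ln^3 n$ observations.
The cubed logarithm is optimal for all three problems.
\end{abstract}

\begin{keyword}
Uniform convergence \sep Fat-shattering dimension \sep Minimax lower bounds \sep Integral probability metrics
\end{keyword}

\end{frontmatter}

\section{Introduction}
Let $\cF$ be a class of functions from a domain $\cX$ to $[0,1]$. Its sample complexity of uniform convergence $m^*(\e,\delta)$ is the least positive integer such that
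\[
\P\left(\sup_{f\in\cF}\left|\frac1m\sum_{i=1}^m f(X_i)-\E[f(X)]\right|>\e\right)\le\delta
\]
for all $m\ge m^*(\e,\delta)$ and all i.i.d.\ sequences $X,X_1,X_2,\dots$ in $\cX$.

With $m^*$ observations we learn the expectations of all the members of $\cF$ at once. Often much less is wanted. After training a model by a heuristic, we may want the smallest risk attainable in the class, to see how much was lost. Given two generative models, we may want to know which is closer to the data when the members of $\cF$ serve as tests. The answer is one number or one bit, and it need not be computed from empirical means. Indeed, under distributional assumptions, the best risk of a linear predictor can be estimated from about the square root of the number of observations needed to learn \citep{KV18}. It is therefore unclear whether $m^*$ measures the difficulty of such problems or only the cost of one way to solve them.

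The quantity $m^*$ has been studied at length. It is finite at every accuracy exactly when the fat-shattering dimension of \citet{KS94} is finite at every scale \citep{ABCH97}. \citet{CEP25} removed a squared logarithm from the upper bound of \citet{BL95} by chaining the entropy estimates of \citet{RV06}, and \citet{AHMW26} obtained the same rate at the optimal scale.
Less is known in the converse direction. Nearly matching lower bounds for estimating a single distance are available for total variation \citep{VV11,JHW18}, for Besov balls \citep{Liang19}, and for Wasserstein distances \citep{NWR22}. Related testing problems are studied by \citet{BFH21} and \citet{BDF26}. For general real-valued classes, \citet{Aiyer26b} showed that two models can be compared exactly when uniform convergence holds. Their result is qualitative, and they ask whether comparing two distances and estimating one have comparable sample complexities.

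Here we prove a quantitative converse for all classes. None of these problems is easier than uniform convergence by more than a cubed logarithm, and there is a class on which all of them save exactly this factor. The proof applies chaining to lower bounds: it links a sample of size $m$ to a sample of size one through logarithmically many pairs of indistinguishable experiments.

\section{Preliminaries}
The letters $c,C$ denote positive universal constants whose values may change from line to line. To avoid measurability issues, $\cX$ is a standard Borel space, $\cF$ is a countable class of measurable functions, and procedures are measurable and possibly randomized. We write $\delta_x$ for the unit mass at $x$, $|\Gamma|$ for the total variation norm of a signed measure $\Gamma$, $\cL(\eta)$ for the law of $\eta$, and $\pi_m$ for the empirical measure of $m$ independent draws from $\pi$. We set $\sinc t\coloneqq\sin(t)/t$, and $\oplus$ is addition modulo $2$. The distance induced by $\cF$ between probability measures is
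\[
d_\cF(P,Q)\coloneqq\sup_{f\in\cF}\left|\int f\,dP-\int f\,dQ\right| .
\]
The dimension $\fat_\gamma(\cF)$ is the supremum of the sizes of finite sets $S\subset\cX$ for which there are levels $(y_x)_{x\in S}$ such that every $\sigma\in\{-1,1\}^S$ has some $f\in\cF$ with $\sigma_x(f(x)-y_x)\ge\gamma$ for all $x\in S$.

We recall two inequalities. The \emph{contraction principle} states that $\E\|\sum_i a_iY_i\|\le\E\|\sum_i b_iY_i\|$ for any seminorm, any independent symmetric random vectors $Y_i$, and any reals $|a_i|\le|b_i|$ \citep[Theorem~4.4]{LT91}. The \emph{Poincar\'e inequality} states that if $F$ is a square-integrable function of a Poisson process with intensity $\nu$, and adding a point $y$ changes $F$ by at most $g(y)$, then $\Var F\le\int g^2\,d\nu$ \citep[Theorem~18.7]{LP17}.

\section{The Converse Bound}
We first define the three problems.

\begin{definition}
Each of the following is the least positive number of i.i.d.\ observations with which some procedure solves the stated problem, with probability at least $1-\delta$, for all the distributions involved.
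\begin{itemize}
\item \emph{Selection}, $\msel(\e,\delta)$: given $Q_0,Q_1$ and observations from an unknown $P$, return $j\in\{0,1\}$ such that $d_\cF(P,Q_j)\le d_\cF(P,Q_{1-j})+\e$.
\item \emph{Distance estimation}, $\mdist(\e,\delta)$: given $Q$ and observations from an unknown $P$, estimate $d_\cF(P,Q)$ within $\e$.
\item \emph{Optimal risk estimation}, $\mopt(\e,\delta)$: given copies of a pair $(X,Y)\in\cX\times\{0,1\}$ with unknown law, estimate $\inf_{f\in\cF}\E|f(X)-Y|$ within $\e$.
\end{itemize}
\end{definition}

The first two problems are called strong evaluability and estimability by \citet{Aiyer26a,Aiyer26b}. Selection is the easiest of the three, and uniform convergence solves all of them:
\begin{equation}\label{eq:easy}
\begin{gathered}
\msel(2\e,2\delta)\le\mdist(\e,\delta)\le m^*(\e,\delta),\qquad
\mdist(2\e,2\delta)\le\mopt(\e,\delta),\\
\mopt(3\e,3\delta)\le\max\bigl\{m^*(\e,\delta),\lceil\e^{-2}\ln(2/\delta)\rceil\bigr\}.
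\end{gathered}
\end{equation}
The first two inequalities are immediate. For the third, let $Y$ be a fair bit and draw $X$ from $P$ if $Y=1$ and from $Q$ otherwise. The optimal risk is $\frac12-\frac12\sup_f\int f\,d(P-Q)$, and exchanging $P$ and $Q$ gives the other sign. (This also works when $Q$ is available only through samples.) For the last, fix $x_0\in\cX$, and let $X^{(y)}$ equal $X$ if $Y=y$ and $x_0$ otherwise. Then
$|f(X)-Y|=f(X^{(0)})-f(X^{(1)})+f(x_0)+(1-2f(x_0))Y$,
so all empirical risks are $3\e$-accurate with probability at least $1-3\delta$.

Our main theorem goes from the easiest problem back to uniform convergence.

\begin{theorem}\label{thm:main}
There is a universal constant $C$ with the following property. Let $\cF\subset[0,1]^\cX$, $\e>0$ and $\delta\in(0,1/4]$, and suppose that $n\coloneqq\msel(\e,\delta)$ is finite. Then, for every i.i.d.\ sequence $X,X_1,X_2,\dots$ in $\cX$ and every integer
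\begin{equation}\label{eq:main}
m\ge n\ln^3(2+n),
\end{equation}
with probability at least $1-\delta$,
\[
\sup_{f\in\cF}\left|\frac1m\sum_{i=1}^m f(X_i)-\E[f(X)]\right|\le C\e .
\]
\end{theorem}

The logarithmic factor is attained by a single class, at all small accuracies, even for the hardest of the three problems.

\begin{theorem}\label{thm:sharp}
There is a class $\cF\subset[0,1]^\N$ such that, for all $\e\in(0,c]$ and $\delta\in(0,1/4]$,
\[
\mopt(\e,\delta)\le C\,\frac{\ln(1/\delta)}{\e^2}
\qquad\text{and}\qquad
m^*(\e,\delta)\ge c\,\frac{\ln^3(1/\e)}{\e^2}.
\]
\end{theorem}

By \eqref{eq:easy} and Theorem~\ref{thm:sharp}, the factor $\ln^3(2+n)$ in \eqref{eq:main} cannot be replaced by any $o(\ln^3n)$, whatever the constant $C$. Theorem~\ref{thm:main} also answers the question of \citet{Aiyer26b} affirmatively, up to this factor and a constant in the accuracy. We do not know whether a logarithm is needed between $\msel$ and $\mdist$ themselves.

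The same argument gives lower bounds with fewer logarithms for many classes.

\begin{corollary}\label{cor:fat}
Let $\cF\subset[0,1]^\cX$.
\begin{enumerate}
\item If $\gamma\ge C\e$ and $D$ is an integer with $1\le D\le\fat_\gamma(\cF)$, then
\[
\msel(\e,1/4)\ge c\,\frac{\gamma^2D}{\e^2\,\ln(2+D)\,\ln^2(2/\gamma)} .
\]
\item If $\sup_\pi\E\,d_\cF(\pi_m,\pi)=\Theta(m^{-1/p})$ for some $p>2$, then $\msel(\e,1/4)=\Omega\bigl(\e^{-p}/\ln(1/\e)\bigr)$ as $\e\to0$.
\end{enumerate}
\end{corollary}

For a binary class of VC dimension $D$, the first bound has order $D/(\e^2\ln(2+D))$. It extends the known lower bound for estimating total variation \citep{VV11,JHW18} to all VC classes and to selection. The class of Theorem~\ref{thm:sharp} has $\fat_\gamma(\cF)\ge D$ at $\gamma=c\sqrt{\ln^3(D)/D}$, by \eqref{eq:l1} below. Hence the factor $\ln^2(2/\gamma)$ is necessary here, unlike the one removed by \citet{CEP25}. For Lipschitz functions in dimension at least three, the second bound gives the rate that \citet{NWR22} obtained for estimating the $1$-Wasserstein distance.

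The usual lower bounds for nonsmooth functionals take two priors with matching moments and use a formula for the functional to show that they separate it \citep{LNS99,VV11}. For a general class the functional is an arbitrary seminorm, and a given pair of priors need not separate it. For instance, matching two moments already equalizes the mean square of a Hilbert norm. We instead build a chain of indistinguishable pairs whose endpoints are separated whenever uniform convergence fails. Some pair in the chain must then be hard.

\section{Auxiliary results}\label{sec:aux}
We will define a quantity $T(k)$ that behaves like $\sqrt k$ times the uniform deviation at sample size $k$, and show that a selection procedure forces $T(4k)$ to be close to $T(k)$. The increments are summed over logarithmically many scales, so the comparison must not lose a constant factor at each scale.

In this section we assume that
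\begin{equation}\label{eq:norm}
\sup_{f\in\cF}\sup_{x,x'\in\cX}|f(x)-f(x')|=1,\qquad \e\le\frac18,\qquad\delta\le\frac14,
\end{equation}
and that $n\coloneqq\msel(\e,\delta)$ is finite. We fix a probability measure $\pi$ on $\cX$ and define a seminorm on finite signed measures by
\[
\|\Gamma\|\coloneqq\sup_{f\in\cF}\left|\int\Bigl(f-\int f\,d\pi\Bigr)d\Gamma\right| .
\]
Then $\|\pi\|=0$, $\|\Gamma\|\le|\Gamma|$, and $\|P-Q\|=d_\cF(P,Q)\le1$ for probability measures $P,Q$.

We begin with the classical two-point bound.

\begin{lemma}\label{lem:two}
We have $n\e^2\ge c\ln(1/\delta)$. In particular, $1\le C\e\sqrt n$.
\end{lemma}
\begin{proof}
Take $x,x'$ with $\|\delta_x-\delta_{x'}\|\ge1/2$. Let $Q_0,Q_1$ be supported on $\{x,x'\}$ and give $x$ the masses $1/2\pm2\e$. Their distance exceeds $\e$, so the selection procedure identifies $P\in\{Q_0,Q_1\}$ with probability at least $1-\delta$. Their Kullback--Leibler divergence is at most $C\e^2$. Data processing gives $Cn\e^2\ge(1-2\delta)\ln\frac{1-\delta}{\delta}\ge\frac13\ln\frac1\delta$.
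\end{proof}

The next lemma allows us to work with unnormalized measures.

\begin{lemma}[Poissonization]\label{lem:poisson}
Let $B\ge n$. There is a procedure that receives two signed measures $\Gamma_0,\Gamma_1$ and a Poisson process with unknown intensity $\Lambda$, and returns $j\in\{0,1\}$ with the following guarantee. Whenever $|\Lambda|,|\Gamma_0|,|\Gamma_1|\le B$, with probability at least $0.7$,
\[
\|\Lambda-\Gamma_j\|\le\|\Lambda-\Gamma_{1-j}\|+C\e B .
\]
\end{lemma}
\begin{proof}
Let $\Gamma^-$ be the sum of the negative parts of $\Gamma_0$ and $\Gamma_1$. Each $\Gamma_j+\Gamma^-$ is nonnegative and has mass at most $2B$. Add to the data an independent Poisson process with intensity $\Gamma^-+400B\pi$. The result has intensity $\lambda P$, where $P$ is a probability measure and $400B\le\lambda\le403B$. Given its number of points $K$, these points, in random order, are i.i.d.\ with law $P$.

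By Chebyshev's inequality, $|K-\lambda|\le5\sqrt\lambda$ with probability at least $24/25$, and then $300B\le K\le CB$. In this case set $Q_j\coloneqq(\Gamma_j+\Gamma^-)/K+t_j\pi$, where $t_j\ge0$ makes the mass equal to one, and run the selection procedure on the first $n$ points. Up to a multiple of $\pi$,
\[
K(P-Q_j)=\Lambda-\Gamma_j+(K-\lambda)P .
\]
Thus $K\,d_\cF(P,Q_j)$ is within $5\sqrt\lambda$ of $\|\Lambda-\Gamma_j\|$. With probability at least $\frac{24}{25}\cdot\frac34>0.7$, the claimed inequality holds with the error term $K\e+10\sqrt\lambda$. This is at most $C\e B$, since $\sqrt B\le B/\sqrt n\le C\e B$ by Lemma~\ref{lem:two}.
\end{proof}

For real $k\ge0$, let $r(k)\coloneqq\E\|\sum\delta_X\|$, where $X$ ranges over a Poisson process with intensity $k\pi$. For $k>0$, let
\[
R(k)\coloneqq\sup_{0<l\le k}\frac{r(l)}{\sqrt l}.
\]
The triangle inequality gives $r(k)\le2r(k/2)$ and $r(k)\le k$, so $R(k)\le\sqrt k$. For a finite measure $\nu$ on $\R$ with finite second moment, define
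\[
S_\nu\coloneqq\sum\theta\,(\delta_X-\delta_{X'}),\qquad\Psi(\nu)\coloneqq\E\|S_\nu\|,
\]
where $(\theta,X,X')$ ranges over a Poisson process with intensity $\nu\otimes\pi\otimes\pi$. Adding independent sums corresponds to adding their intensities, and the mass of $\nu$ at $0$ is irrelevant. The last point of the next lemma is a Poisson form of the multiplier inequality \citep[Lemma~2.9.1]{VW96}.

\begin{lemma}[Multipliers]\label{lem:mult}
The following hold.
\begin{enumerate}
\item $\Var\|S_\nu\|\le\int\theta^2\,d\nu$.
\item $\Psi(\nu)\ge t\,r\bigl(\nu(|\theta|\ge t)\bigr)$ for every $t>0$.
\item If $\nu=k\cL(\eta)$, then
\[
\tfrac12\Psi(\nu)\le\E\Bigl\|\sum|\theta|\delta_X\Bigr\|\le\sqrt k\,R(k)\int_0^\infty\sqrt{\P(|\eta|>t)}\,dt .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The first point is the Poincar\'e inequality. For the second, condition on the coefficients. By the contraction principle, replacing $\theta$ by $t$ when $|\theta|\ge t$ and by $0$ otherwise does not increase the expected seminorm. By Jensen's inequality, neither does replacing each $\delta_{X'}$ by its mean $\pi$. For the third, symmetry lets us replace $\theta$ by $|\theta|$ in $S_\nu$, which gives the left inequality. The right one follows from $\sum|\theta|\delta_X=\int_0^\infty\sum_{|\theta|>t}\delta_X\,dt$, because the inner sum has expected seminorm $r(k\P(|\eta|>t))$.
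\end{proof}

We now choose the coefficients. Let $\xi$ have density $\frac{3}{2\pi}\sinc^4t$. Its characteristic function is proportional to the fourfold convolution of the indicator of $[-1,1]$. It therefore vanishes outside $[-4,4]$ and equals
\begin{equation}\label{eq:spline}
1-\tfrac38\omega^2+\tfrac3{32}|\omega|^3\qquad\text{for }|\omega|\le2 .
\end{equation}
Moreover, $\E\xi^2=3/4$, $\P(|\xi|\ge1/2)\ge1/2$, and $\P(|\xi|>t)\le Ct^{-3}$. For $b\in\{0,1\}$, let $\zeta_b\coloneqq A_b\xi$, where $A_b$ is independent of $\xi$ and
\[
\cL(A_0)=\tfrac7{11}\delta_0+\tfrac4{11}\delta_1,\qquad
\cL(A_1)=\tfrac{32}{33}\delta_{1/2}+\tfrac1{33}\delta_2 .
\]
For both values of $b$ we have $\E A_b^2=\E A_b^3=4/11$. By \eqref{eq:spline}, the characteristic functions of $\zeta_0$ and $\zeta_1$ agree on $[-1,1]$.

Finally, let $V$ have density $g$ proportional to $\sinc^8(t/16)$. The Fourier transform of $g$ vanishes outside $[-1/2,1/2]$. Also, $\P(|V|>t)\le Ct^{-7}$ and $\cL(V)\le C\cL(16\xi)$.

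The following lemma hides the bit $b$ from an observer. Priors whose Fourier transforms agree near the origin appear, for example, in \citet{CJ10}, and complex-analytic estimates for Poisson mixtures in \citet{PW19}.

\begin{lemma}[Indistinguishability]\label{lem:hide}
Let $s>0$ and $\mu\in\R$. Draw $\zeta_b$ and $V$ independently, and then draw independent Poisson variables $N^\pm$ with means $(\mu\pm sV)^2$. The laws of $(\zeta_b-V,N^+,N^-)$ for $b=0$ and $b=1$ are within total variation distance $Ce^{-c/s^2}$.
\end{lemma}
\begin{proof}
Let $p(t)\in\ell_1$ be the joint mass function of two independent Poisson variables with means $(\mu\pm st)^2$. For complex $w$,
\[
\sum_{i\ge0}\bigl|e^{-w^2}w^{2i}/i!\bigr|=e^{|w|^2-\Real w^2}=e^{2(\Imag w)^2}.
\]
Hence $p$ extends to an entire function with $\|p(t)\|_1=e^{4s^2(\Imag t)^2}$. Cauchy's formula gives, for all integers $q\ge0$ and all $y>0$,
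\begin{equation}\label{eq:cauchy}
\sup_{t\in\R}\|p^{(q)}(t)\|_1\le q!\,y^{-q}e^{4s^2y^2}.
\end{equation}
Put $\sigma\coloneqq\cL(\zeta_0)-\cL(\zeta_1)$ and $\sigma_u(dt)\coloneqq g(t-u)\,\sigma(dt)$. Twice the distance to be bounded equals
\[
I\coloneqq\int_\R\Bigl\|\int p(t-u)\,\sigma_u(dt)\Bigr\|_1du .
\]
The Fourier transform of $\sigma$ vanishes on $[-1,1]$ and that of $g$ is supported in $[-1/2,1/2]$. So the transform of $\sigma_u$ vanishes on $[-1/2,1/2]$, and $\sigma_u*\cL(8\xi)=0$.

It follows that the integral of a bounded function $F$ against $\sigma_u$ is unchanged when $F$ is replaced by $F-\E F(\cdot+8\xi)$. This operation commutes with differentiation, and its output has supremum norm at most $8\E|\xi|\le7$ times that of $F'$. Applying it $q$ times, and using \eqref{eq:cauchy} and $\int|\sigma_u|\,du=|\sigma|\le2$, we get
\[
I\le2\cdot7^q\,q!\,y^{-q}e^{4s^2y^2}.
\]
Take $q\coloneqq\lfloor1/(196e^4s^2)\rfloor$. If $q\ge1$, the choice $y\coloneqq7e^2q$ gives $I\le2e^{-2q}e^{q}=2e^{-q}$. If $q=0$, the same bound is trivial.
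\end{proof}

For $a>0$ let $\nu_a\coloneqq a^{-2}\cL(a\xi)$. All these measures have second moment $3/4$. Away from the origin,
\begin{equation}\label{eq:move}
\tfrac{11}4a^{-2}\cL(a\zeta_0)=\nu_a,\qquad
\tfrac{11}4a^{-2}\cL(a\zeta_1)=\tfrac23\nu_{a/2}+\tfrac13\nu_{2a}.
\end{equation}
Thus passing from $\zeta_0$ to $\zeta_1$ sends two thirds of the variance to the next finer scale and one third to the next coarser one. Such moves can shift a geometric mixture of scales by exactly one step. For $k>0$, set
\[
a_i\coloneqq\frac{2^i}{\sqrt k},\qquad\beta_i\coloneqq\Bigl(\frac34\Bigr)^i,\qquad
W_k\coloneqq\sum_{i\ge0}\beta_i\nu_{a_i},\qquad T(k)\coloneqq\Psi(W_k).
\]
Lemma~\ref{lem:mult} gives
\begin{equation}\label{eq:compare}
\frac{r(k)}{4\sqrt k}\le T(k)\le C\,R(k).
\end{equation}
For the left inequality, use its second point with $t=1/(2\sqrt k)$, together with $W_k(|\theta|\ge t)\ge k/2$ and the fact that $r$ is nondecreasing by Jensen's inequality. For the right one, its third point gives $\Psi(\beta_i\nu_{a_i})\le C\sqrt{\beta_i}\,R(k)$, and we sum over $i$.

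\begin{lemma}[Hybrids]\label{lem:hybrid}
There is a universal integer $h$ such that, for every $k>0$, there are weights $0\le w_i\le\beta_i/(4a_i^2)$, $i\ge0$, with the following property. Let $H_l\coloneqq(1-l/h)W_k+(l/h)W_{4k}$. For each $l\in\{0,\dots,h-1\}$ there is a measure $0\le H_l^\circ\le H_l$ such that, away from the origin,
\[
H_{l+b}=H_l^\circ+\sum_{i\ge0}w_i\cL(a_iV)+\sum_{i\ge0}w_i\cL(a_i\zeta_b),\qquad b\in\{0,1\}.
\]
\end{lemma}
\begin{proof}
Let $\alpha_i\coloneqq\frac92\beta_i-3\cdot2^{-i}$. Then $\alpha_{-1}=0$, and for $i\ge0$ we have $0\le\alpha_i\le\frac92\beta_i$ and $\frac23\alpha_i-\frac13\alpha_{i-1}=\beta_i$. Put $w_i\coloneqq11\alpha_i/(4ha_i^2)$, which satisfies the stated bound if $h\ge50$. Let $G$ and $F_b$ be the two sums in the statement, restricted to $\R\setminus\{0\}$, and let $\Delta_i\coloneqq\nu_{a_{i-1}}-\nu_{a_i}$. By \eqref{eq:move},
\[
h(F_1-F_0)=\sum_{i\ge0}\alpha_i\bigl(\tfrac23\Delta_i-\tfrac13\Delta_{i+1}\bigr)=\sum_{i\ge0}\beta_i\Delta_i=W_{4k}-W_k .
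\]
So $F_1-F_0=H_{l+1}-H_l$, and it remains to check that $H_l^\circ\coloneqq H_l-G-F_0$ is nonnegative. We have $F_0\le\frac9{2h}W_k$. Since $\cL(a_iV)\le C\cL(a_{i+4}\xi)$, we also have $G\le\frac ChW_k$. On the other hand, $W_{4k}\ge\frac34W_k$, so $H_l\ge\frac34W_k$. Any large enough universal $h$ works.
\end{proof}

The central step is to let the selection procedure compare consecutive hybrids.

\begin{lemma}[Increments]\label{lem:incr}
For all $k>0$ and $z\ge\max\bigl\{\sqrt k,\sqrt{n\ln(2+k)}\bigr\}$,
\[
|T(4k)-T(k)|\le C\Bigl(\e z+\frac{\sqrt k}{z}\,R(k)\Bigr).
\]
\end{lemma}
\begin{proof}
Since $h$ is universal, it suffices to prove this bound for $|\Psi(H_{l+1})-\Psi(H_l)|$, with $l$ fixed. Let $s^2\coloneqq c_0/\ln(2+k)$, where the universal constant $c_0$ is chosen below. The weights of Lemma~\ref{lem:hybrid} satisfy
\begin{equation}\label{eq:weights}
\sum_iw_i\le\frac k2,\qquad\sum_iw_ia_i\le\sqrt k,\qquad\sum_iw_ia_i^2\le1 .
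\end{equation}

\emph{The experiment.} Let $b\in\{0,1\}$ be a hidden bit. Independently for each $j\in\{0,1\}$ and $i\ge0$, create a Poisson number, with mean $w_i$, of atoms of family $j$ and scale $a=a_i$. Give each atom independent marks $X,X'\sim\pi$, a copy of $V$, and a copy $\zeta$ of $\zeta_{b\oplus j}$. Set
\[
\mu\coloneqq sza/2,\qquad U\coloneqq\zeta-V,
\]
and draw independent Poisson counts $N^\pm$ with means $(\mu\pm sV)^2$. Finally, draw an independent copy $S^\circ$ of $S_{H_l^\circ}$.

An observer sees $S^\circ$ and, for each atom, its family, its scale, and $(X,X',U,N^+,N^-)$. Only the laws of the triples $(U,N^+,N^-)$ depend on $b$, and the expected number of atoms is at most $k$. By Lemma~\ref{lem:hide}, the two laws of the observations are within total variation distance $Cke^{-c/s^2}$. We choose $c_0$ so that this is at most $0.1$ for all $k>0$.

\emph{The selection instance.} Define
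\begin{align*}
\Lambda&\coloneqq\sum_{\text{all atoms}}\bigl((\mu+sV)^2\delta_X+(\mu-sV)^2\delta_{X'}\bigr),\\
\Gamma_j&\coloneqq\sum_{\text{all atoms}}\mu^2(\delta_X+\delta_{X'})-s^2z\sum_{\text{family }j}aU(\delta_X-\delta_{X'})-s^2zS^\circ .
\end{align*}
The observer can compute $\Gamma_0$, $\Gamma_1$ and $\sum(N^+\delta_X+N^-\delta_{X'})$. Given everything except the counts, the last of these is a Poisson process with intensity $\Lambda$. Since $2\mu s=s^2za$, expanding the squares gives
\begin{equation}\label{eq:expand}
\Lambda-\Gamma_j=s^2zS_j+s^2E,
\end{equation}
where $E\coloneqq\sum_{\text{all atoms}}V^2(\delta_X+\delta_{X'})$ and
\[
S_j\coloneqq S^\circ+\sum_{\text{family }1-j}aV(\delta_X-\delta_{X'})+\sum_{\text{family }j}a\zeta(\delta_X-\delta_{X'}).
\]
By Lemma~\ref{lem:hybrid}, $S_j$ has the law of $S_\nu$ with $\nu=H_{l+(b\oplus j)}$.

\emph{Size estimates.} Every hybrid has second moment $3$, so Lemma~\ref{lem:mult} gives $\Var\|S_j\|\le3$. Its third point, with $\eta=V^2$, gives $\E\|E\|\le C\sqrt k\,R(k)$. Also $\E|S^\circ|\le2\int|\theta|\,dH_l\le C\sqrt k$. Together with \eqref{eq:weights} and $z\ge\sqrt k$, this shows that each of $|\Lambda|,|\Gamma_0|,|\Gamma_1|$ has expectation at most
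\[
Cs^2(z^2+k+z\sqrt k)\le Cs^2z^2 .
\]
Let $B\coloneqq C_0s^2z^2$ for a large universal $C_0$. Since $s^2z^2\ge c_0n$, we have $B\ge n$. By \eqref{eq:expand} and the inequalities of Markov and Chebyshev, with probability at least $0.95$ the three masses are at most $B$ and, for both $j$,
\[
\left|\frac{\|\Lambda-\Gamma_j\|}{s^2z}-\Psi\bigl(H_{l+(b\oplus j)}\bigr)\right|\le C\Bigl(1+\frac{\sqrt k}zR(k)\Bigr).
\]

\emph{Conclusion.} The observer runs the procedure of Lemma~\ref{lem:poisson}. For either value of $b$, with probability at least $0.95\cdot0.7>0.6$, its output $j$ satisfies
\[
\Psi\bigl(H_{l+(b\oplus j)}\bigr)\le\Psi\bigl(H_{l+1-(b\oplus j)}\bigr)+C\Bigl(\e z+1+\frac{\sqrt k}zR(k)\Bigr).
\]
Suppose that $|\Psi(H_{l+1})-\Psi(H_l)|$ exceeded the last term. On this event $b\oplus j$ would equal the index $j^*\in\{0,1\}$ that minimizes $\Psi(H_{l+j^*})$. Then $j\oplus j^*$ would recover $b$ with probability greater than $0.6$ under both hypotheses. This requires total variation distance at least $0.2$, a contradiction. Finally, $1\le C\e\sqrt n\le C\e z$ by Lemma~\ref{lem:two}.
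\end{proof}

It remains to sum the increments.

\begin{lemma}[Chaining]\label{lem:chain}
For all real $1\le k\le K$,
\[
R(K)\le C\Bigl(R(k)+\e\sqrt K+\e\sqrt{n\ln(2+K)}\,\ln\frac{2K}k\Bigr).
\]
\end{lemma}
\begin{proof}
Take $l\in(k,K]$, put $k_j\coloneqq4^{-j}l$, and let $J$ be the first index with $k_J\le k$. Then $J\le C\ln(2K/k)$. For a parameter $A\ge1$ and $1\le j\le J$, apply Lemma~\ref{lem:incr} at $k_j$ with
\[
z_j\coloneqq\sqrt{n\ln(2+K)}+2^{-j/2}A\sqrt K .
\]
This choice is admissible, and $\sqrt{k_j}/z_j\le2^{-j/2}/A$. Summing over $j$ and using \eqref{eq:compare} at both ends, we obtain
\[
\frac{r(l)}{\sqrt l}\le C\Bigl(R(k)+\e A\sqrt K+\e J\sqrt{n\ln(2+K)}+\frac{R(K)}A\Bigr).
\]
For $l\le k$ the left side is at most $R(k)$. Take the supremum over $l\le K$. Since $R(K)$ is finite, a large universal $A$ lets us absorb the last term into the left side.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}
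\begin{proof}
Let $\rho\coloneqq\sup_{f,x,x'}|f(x)-f(x')|$. The uniform deviation never exceeds $\rho$, so we may assume that $\e\le\rho/8$. Replacing each $f$ by $(f-\inf f)/\rho$ and $\e$ by $\e/\rho$, we may assume \eqref{eq:norm}. Let $\pi$ be the law of $X$. Then
\begin{align*}
\E\,d_\cF(\pi_m,\pi)
&\overset{\text{(a)}}{\le}\frac{r(m)+\sqrt m}m
\overset{\text{(b)}}{\le}\frac{R(m)+1}{\sqrt m}\\
&\overset{\text{(c)}}{\le}\frac C{\sqrt m}\Bigl(1+\e\sqrt m+\e\sqrt{n\ln^3(2+m)}\Bigr)
\overset{\text{(d)}}{\le}C\e ,
\end{align*}
for the following reasons.
\begin{enumerate}[(a)]
\item A Poisson variable with mean $m$ differs from $m$ by at most $\sqrt m$ in expectation, and each point changes the seminorm by at most one.
\item By the definition of $R$.
\item By Lemma~\ref{lem:chain} with $k=1$ and $K=m$, since $R(1)\le1$.
\item By Lemma~\ref{lem:two} and \eqref{eq:main}, which implies $m\ge n$ and $n\ln^3(2+m)\le Cm$.
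\end{enumerate}
Changing one observation changes $d_\cF(\pi_m,\pi)$ by at most $1/m$. By McDiarmid's inequality, with probability at least $1-\delta$ this quantity exceeds its mean by at most $\sqrt{\ln(1/\delta)/(2m)}$, which is at most $C\e$ by Lemma~\ref{lem:two}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:fat}]
Rescale as above. This preserves $\gamma/\e$ and does not decrease $\gamma$, so in both parts we may assume \eqref{eq:norm}.

For the first part, let $k\coloneqq c_1\gamma^2D$ with a small universal $c_1<1$. If $k<1$, Lemma~\ref{lem:two} gives the claim. Otherwise $D\ge2$, and we take $\pi$ uniform on a $\gamma$-shattered set of size $D$. Shattering implies $\|\Gamma\|\ge\gamma|\Gamma|$ for every signed measure $\Gamma$ of total mass zero on this set. In a Poisson sample with $N$ points, each unobserved location contributes $N/D$ to $|\sum\delta_X-N\pi|$. Hence $r(D)\ge\gamma(D-1)/e$ and $R(D)\ge\gamma\sqrt D/6$. Apply Lemma~\ref{lem:chain} with $K=D$. Since $R(k)\le\sqrt k$ and $\gamma\ge C\e$, the first two terms on its right side can be absorbed. This leaves $\gamma\sqrt D\le C\e\sqrt{n\ln(2+D)}\ln(2/\gamma)$.

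For the second part, implicit constants depend on the class. Jensen's inequality gives $R(k)=O(k^{1/2-1/p})$ uniformly in $\pi$. By step (a) above, for each large integer $K$ some $\pi$ has $R(K)=\Omega(K^{1/2-1/p})$. Take $K$ of order $\e^{-p}$ and $k$ of order $K$, both with sufficiently small constant factors. The first two terms in Lemma~\ref{lem:chain} can again be absorbed, so $K^{1/2-1/p}=O(\e\sqrt{n\ln K})$.
\end{proof}

\section{Proof of Theorem~\ref{thm:sharp}}
The class will be the dual ball of an Orlicz norm that is close to Euclidean. We estimate this norm by smoothing it and estimating the smoothed version without bias, a strategy due to \citet{LNS99}.

For $\omega\ge0$, let $\ell(\omega)\coloneqq\ln(e^3+\omega)$ and $\kappa(\omega)\coloneqq\ell(\omega)^2/(e^3+\omega)$. Define
\[
M_\Omega(t)\coloneqq\int_0^\Omega\frac{1-\cos\omega t}{\omega^2}\,\kappa(\omega)\,d\omega,\qquad
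M\coloneqq M_\infty,\qquad\psi(t)\coloneqq\frac{M(t)}{t^2}.
\]

\begin{lemma}\label{lem:M}
The following hold.
\begin{enumerate}
\item $M$ is even and convex, $0\le M(t)\le|t|$, and $M(t)\ge ct^2\ell(1/|t|)^3$ for $0<|t|\le1$.
\item If $0<t\le t'$, then $\psi(t)\le C\ell(1/t)^3$ and $|\psi(t)-\psi(t')|\le C\ell(1/t)^2\ln(t'/t)$.
\item If $1\le\Omega<\infty$, then
\[
0\le M(t)-M_\Omega(t)\le C\min\Bigl\{\frac{\ell(\Omega)^2}{\Omega^2},\frac{\sqrt{M(t)\ell(\Omega)}}{\Omega}\Bigr\}.
\]
\item If $\Omega<\infty$, then $|M_\Omega'|\le C$ and $|M_\Omega^{(i)}|\le\Omega^{i-2}\ell(\Omega)^3$ on $\R$ for all $i\ge2$.
\end{enumerate}
\end{lemma}
\begin{proof}
We repeatedly use $\int_0^\Omega\kappa=(\ell(\Omega)^3-27)/3$, $\kappa(\omega)\le\ell(\omega)^2/\omega$, and $\ell(x\omega)\le\ell(\omega)+\ln x$ for $x\ge1$.

The function $\kappa$ is convex and decreases to zero, so $\kappa(\omega)=\int_0^\infty(y-\omega)_+\kappa''(y)\,dy$. With $(y-\omega)_+$ in place of $\kappa$, the second derivative of $M$ would be $(1-\cos yt)/t^2\ge0$. Thus $M$ is a mixture of convex functions. Next, $M(t)\le\kappa(0)\pi|t|/2\le|t|$. The lower bound follows from $1-\cos\omega t\ge\omega^2t^2/3$ for $\omega\le1/|t|$.

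For the second point, write $\psi(t)=\int_0^\infty\chi(\omega t)\kappa(\omega)\,d\omega$ with $\chi(x)\coloneqq(1-\cos x)/x^2$. The bound on $\psi$ follows from $\chi(x)\le2\min\{1,x^{-2}\}$. Since $|x\chi'(x)|\le C\min\{x,1/x\}$,
\[
|t\psi'(t)|\le C\int_0^\infty\min\{x,1/x\}\,\ell(x/t)^2\,\frac{dx}x\le C\ell(1/t)^2,
\]
and we integrate this bound on $\psi'$ from $t$ to $t'$.

In the third point, the first bound follows from $1-\cos\omega t\le2$. For the second, let $\omega\ge1$ and $v\coloneqq\min\{|t|,1/\omega\}$. The first point gives $M(t)\ge M(v)\ge c\,v^2\ell(\omega)^3$. Therefore
\[
\frac{1-\cos\omega t}{\omega^2}\,\kappa(\omega)\le\frac{2v}{\omega}\,\kappa(\omega)\le C\,\frac{\sqrt{M(t)\ell(\omega)}}{\omega^2},
\]
and we integrate over $\omega\ge\Omega$.

Finally, $M_\Omega'(t)=\int_0^\Omega\frac{\sin\omega t}\omega\kappa(\omega)\,d\omega$ is bounded by the second mean value theorem, since $\kappa$ decreases and the sine integral is bounded. The higher derivatives are at most $\Omega^{i-2}\int_0^\Omega\kappa$ in absolute value.
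\end{proof}

The next lemma is a standard fact about unbiased estimation from Poisson counts.

\begin{lemma}\label{lem:unbiased}
Let $G$ be entire on $\mathbb C^2$, of exponential type, with real Taylor coefficients. Let $N^\pm$ be independent Poisson variables with means $\lambda_\pm$, and set
$\widehat G\coloneqq\sum_{i,j\ge0}\partial_1^i\partial_2^jG(0,0)\binom{N^+}i\binom{N^-}j$.
Then $\E\widehat G=G(\lambda_+,\lambda_-)$ and
\begin{align*}
\E\widehat G^2&=\sum_{i,j\ge0}\frac{\lambda_+^i\lambda_-^j}{i!\,j!}\bigl(\partial_1^i\partial_2^jG(\lambda_+,\lambda_-)\bigr)^2\\
&=\E\bigl|G(\lambda_++\sqrt{\lambda_+}Z_+,\lambda_-+\sqrt{\lambda_-}Z_-)\bigr|^2,
\end{align*}
where $Z_\pm$ are independent standard complex Gaussians.
\end{lemma}
\begin{proof}
For $G(z_1,z_2)=e^{\alpha z_1+\beta z_2}$ with complex $\alpha,\beta$, the definition gives $\widehat G=(1+\alpha)^{N^+}(1+\beta)^{N^-}$. If $N$ is Poisson with mean $\lambda$, then
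\[
\E(1+\alpha)^N\overline{(1+\alpha')^N}=e^{\lambda(\alpha+\bar\alpha'+\alpha\bar\alpha')}=\E\,e^{\alpha(\lambda+\sqrt\lambda Z_+)}\overline{e^{\alpha'(\lambda+\sqrt\lambda Z_+)}} .
\]
This proves unbiasedness and the sesquilinear versions of both identities for exponentials. A general $G$ is the contour integral of
$(2\pi\mathrm i)^{-2}e^{\alpha z_1+\beta z_2}\sum_{i,j}\partial_1^i\partial_2^jG(0,0)\alpha^{-i-1}\beta^{-j-1}$
over two large circles, so the claim follows by Fubini's theorem.
\end{proof}

We now estimate the contribution of one point of the domain. For rare points we use the factorization of a difference through square roots, as in \citet{JHW18}.

\begin{lemma}\label{lem:coord}
Let $n\ge256$, $\tau\in[n^{-1/2},2]$, and $u\coloneqq\tau\sqrt n$. Let $N^\pm$ be independent Poisson variables with means $\lambda_\pm=np_\pm$, and put $p\coloneqq p_++p_-$ and $t\coloneqq(p_+-p_-)/\tau$. Suppose that either
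\begin{enumerate}[(i)]
\item $p\le q\le4p$ for a given $q\in(0,1]$, or
\item $p\le4n^{-3/4}$.
\end{enumerate}
In each case there is a function $\widehat M$ of the counts, depending only on $n,\tau$ and, in the first case, $q$, which vanishes when both counts do and satisfies
\[
|\E\widehat M-M(t)|\le C\,\frac{\sqrt{pM(t)}+p}u,\qquad\Var\widehat M\le C\,\frac p{u^2}.
\]
\end{lemma}
\begin{proof}
In both cases $\widehat M$ is the estimator of Lemma~\ref{lem:unbiased} for a function $G$ with $G(0,0)=0$.

\emph{Case (i).} Let $L\coloneqq1+\frac12\ln(1/q)$ and $\Omega\coloneqq u\sqrt{L/q}$, and take $G(z_1,z_2)\coloneqq M_\Omega((z_1-z_2)/(n\tau))$. Note that $\Omega\ge1$ and $\ell(\Omega)\le C(L+\ln u)$. By the third point of Lemma~\ref{lem:M}, the bias is at most $C\sqrt{qM(t)}/u$ if $\ln u\le L$. Otherwise it is at most $Cq\ln^2(u)/u^2\le Cq/u$. By Lemma~\ref{lem:unbiased} and the fourth point,
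\[
\Var\widehat M=\sum_{i\ge1}\frac{(p/u^2)^i}{i!}M_\Omega^{(i)}(t)^2\le\frac{Cp}{u^2}+\frac{p^2}{u^4}\,\ell(\Omega)^6e^{p\Omega^2/u^2}.
\]
The exponential is at most $e^L=e/\sqrt q$, and $\sqrt q\,\ell(\Omega)^6\le Cu^2$. This proves the variance bound.

\emph{Case (ii).} Now let $L\coloneqq\ln n$ and $s\coloneqq C_1/\sqrt L$, with a large universal $C_1$. Let $\xi,\xi'$ be independent with density $\frac3{2\pi}\sinc^4$, and define
\[
\phi(y,y')\coloneqq\psi\Bigl(\frac{(|y|+s)(|y'|+s)}{n\tau}\Bigr),\qquad
\widetilde\phi(y,y')\coloneqq\E\,\phi(y+s\xi,y'+s\xi').
\]
Every argument $x$ of $\psi$ here satisfies $\ell(1/x)\le CL$, so $0\le\phi\le CL^3$. Since $|\sinc w|\le Ce^{|\Imag w|}/(1+|w|)$, the convolution $\widetilde\phi$ extends to an entire function with
\begin{equation}\label{eq:growth}
|\widetilde\phi(y,y')|\le CL^3e^{4(|\Imag y|+|\Imag y'|)/s}.
\end{equation}
It is symmetric and even in each variable. Hence
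\[
G(z_1,z_2)\coloneqq\Bigl(\frac{z_1-z_2}{n\tau}\Bigr)^2\,\widetilde\phi\bigl(\sqrt{z_1}-\sqrt{z_2},\sqrt{z_1}+\sqrt{z_2}\bigr)
\]
does not depend on the choice of square roots, and it satisfies the assumptions of Lemma~\ref{lem:unbiased}.

We first bound the bias, which is zero if $t=0$. Otherwise, let
\[
y\coloneqq\sqrt{\lambda_+}-\sqrt{\lambda_-},\qquad y'\coloneqq\sqrt{\lambda_+}+\sqrt{\lambda_-},\qquad\ell_t\coloneqq\ell(1/|t|).
\]
Then $t=yy'/(n\tau)$ and $|y|\le y'\le\sqrt{2np}$. Also $|t|\le4n^{-1/4}\le1$, so $\ell_t\ge cL$. Let $\vartheta\coloneqq\ln(1+s/|y|)+\ln(1+s/y')$. We have $\ell_t\le CL+\vartheta$ and $\vartheta+\vartheta^{3/2}\le Cs/|y|$. The second point of Lemma~\ref{lem:M} gives
\[
|\psi(t)-\phi(y,y')|\le C\ell_t^2\vartheta\le C\ell_t^{3/2}(\sqrt L+\sqrt\vartheta)\,\vartheta\le C\ell_t^{3/2}/|y| .
\]
Next, $|\ln(x/x')|\le|x-x'|/\min\{x,x'\}$ implies
\[
\left|\ln\frac{|y+s\xi|+s}{|y|+s}\right|\le\frac{s|\xi|(1+|\xi|)}{|y|},
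\]
and likewise for $y'$. As $\E\xi^2<\infty$, the same point of Lemma~\ref{lem:M} gives
\[
|\widetilde\phi(y,y')-\phi(y,y')|\le CL^2s/|y|\le C\ell_t^{3/2}/|y| .
\]
By the first point of that lemma, the bias is at most
\[
C\,\frac{t^2\ell_t^{3/2}}{|y|}=C|t|\ell_t^{3/2}\frac{y'}{n\tau}\le C\,\frac{\sqrt{pM(t)}}u .
\]

For the variance, let $\Sigma\coloneqq|Z_+|+|Z_-|$. If $w^2=\lambda_\pm+\sqrt{\lambda_\pm}Z_\pm$ and $\Real w\ge0$, then $|w+\sqrt{\lambda_\pm}|\ge\sqrt{\lambda_\pm}$, and so $|\Imag w|\le|w-\sqrt{\lambda_\pm}|\le|Z_\pm|$. Lemma~\ref{lem:unbiased} and \eqref{eq:growth}, with $\lambda\coloneqq np\le4n^{1/4}$, now give
\[
\E\widehat M^2\le\frac{CL^6\max\{\lambda^2,\lambda^4\}}{u^4n^2}\,\E\bigl[(1+\Sigma)^4e^{16\Sigma/s}\bigr]
\le\frac{Cp}{u^4}\,L^6n^{-1/4}e^{C/s^2}.
\]
Choose $C_1$ so that $e^{C/s^2}\le n^{1/8}$. The right side is then at most $Cp/u^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
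For $\theta\in\ell_1(\N)$, define
\[
\Phi(\tau)\coloneqq\sum_xM(\theta_x/\tau),\qquad\|\theta\|_M\coloneqq\inf\{\tau>0:\Phi(\tau)\le1\}.
\]
By Lemma~\ref{lem:M}, this is a norm and $\|\theta\|_M\le\|\theta\|_1$. Its dual unit ball is therefore a subset of $[-1,1]^\N$. Let $\cG$ be a countable subset of that ball, dense for pointwise convergence, and let $\cF\coloneqq\{(1+g)/2:g\in\cG\}$. By duality, $d_\cF(P,Q)=\|P-Q\|_M/2$.

\emph{Uniform convergence.} If $\theta$ is supported on $D$ points, convexity gives $\Phi(\tau)\ge D\,M(\|\theta\|_1/(D\tau))$. For large $D$, the first point of Lemma~\ref{lem:M} then yields
\begin{equation}\label{eq:l1}
\|\theta\|_M\ge c\sqrt{\frac{\ln^3D}D}\,\|\theta\|_1 .
\end{equation}
Take $\pi$ uniform on $D=2m$ points. Every sample of size $m$ misses at least half of them, so $\|\pi_m-\pi\|_1\ge1$. Thus $d_\cF(\pi_m,\pi)\ge c\sqrt{\ln^3(m)/m}$ with certainty, which proves the bound on $m^*$.

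\emph{The optimal risk.} Let $p_x\coloneqq\P(X=x)$ and $\theta_x\coloneqq\P(X=x,Y=1)-\P(X=x,Y=0)$. The optimal risk is $(1-\tau^*)/2$, where $\tau^*\coloneqq\|\theta\|_M\le1$. Let $n\coloneqq\lceil C_2/\e^2\rceil$ with a large universal $C_2$. From $4n$ observations we can simulate two independent Poisson samples of mean size $n$, except with probability at most $1/n$.

Let $n\widehat p_x$ be the count of $x$ in the first sample, and call $x$ heavy if $\widehat p_x\ge2n^{-3/4}$. With probability at least $1-Cne^{-cn^{1/4}}$, every $x$ with $p_x\ge n^{-3/4}$ has $p_x/2\le\widehat p_x\le2p_x$, and no other $x$ is heavy. This follows from Chernoff bounds, using $\P(N\ge y)\le\lambda\P(N\ge y-1)$, for $N$ Poisson with mean $\lambda$ and $y\ge1$, to sum over the rare points. Condition on such a first sample.

On the second sample, apply case (i) of Lemma~\ref{lem:coord} with $q\coloneqq\min\{1,2\widehat p_x\}$ to each heavy point, and case (ii) to the others. The resulting estimators are independent, and only finitely many are nonzero. By the Cauchy--Schwarz inequality and $\sum_xp_x=1$, their sum $\widehat\Phi(\tau)$ satisfies
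\begin{equation}\label{eq:mse}
\E\bigl(\widehat\Phi(\tau)-\Phi(\tau)\bigr)^2\le\frac{C\max\{1,\Phi(\tau)\}}{n\tau^2},\qquad\e\le\tau\le2 .
\end{equation}

Let $\widehat\tau$ be the smallest multiple of $\e$ in $(0,2]$ with $\widehat\Phi(\widehat\tau)\le1$, or $2$ if there is none. By convexity, $\Phi(\tau)\ge\tau^*/\tau$ for $\tau<\tau^*$ and $\Phi(\tau)\le\tau^*/\tau$ for $\tau>\tau^*$. By \eqref{eq:mse}, the probability that $\widehat\Phi(\tau)$ lies on the wrong side of $1$ is at most
\[
\frac Cn\Bigl(\frac1{\tau^2}+\frac1{(\tau-\tau^*)^2}\Bigr).
\]
Summed over the grid points with $|\tau-\tau^*|\ge\e$, this is at most $C/(n\e^2)$. If none of these errors occurs, then $|\widehat\tau-\tau^*|\le2\e$. For large $C_2$, the estimate $(1-\widehat\tau)/2$ is thus within $\e$ of the optimal risk with probability at least $3/4$. Taking the median of $C\ln(1/\delta)$ independent repetitions completes the proof.
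\end{proof}

\end{document}
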